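\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}

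\title{One Trace Is Enough: a Short Proof of Rank Collapse\\in Width, at the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax attention layer \textit{at initialisation} can suffer from rank collapse \textit{in width}: the stable rank of its output covariance tends to $1$ as the context length $T$ grows. This is the main theorem of Nait Saada, Naderi and Tanner \cite{NNT25}. We prove it in about a page, for the actual key-query attention matrix and with overwhelming probability, by estimating a single trace. The proof uses no limiting spectral law and needs no relation between $T$ and the head dimension $d_{qk}$. The original statement requires two corrections: (i) at a fixed weight variance, its rate $O(T^{-3})$ is false, and (ii) $d_{qk}$ cannot be held fixed. We obtain the rate $O(1/T+1/d_{qk})$ and a matching lower bound, so the corrected theorem is optimal up to a constant. A short coupling argument also recovers the spectral gap theorem of \cite{NNT25} when $d_{qk}/T\to\infty$.
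\end{abstract}

\section{Introduction}

Transformers \cite{VSP17} mix their tokens through an attention matrix whose rows are probability vectors. At initialisation this mixing is close to plain averaging, which makes the tokens hard to tell apart. Nait Saada, Naderi and Tanner \cite{NNT25} discovered that one layer already shows this effect when the context is long. Their Theorem~2, which they single out as their primary contribution, states that for orthonormal input tokens the stable rank of the output covariance $\bSig$ tends to $1$ with overwhelming probability, at the rate $O(T^{-3})$.

Our aim is a short and elementary proof of this theorem. It cannot be proved exactly as printed, because the rate is incorrect. If the query and key weights have variance $\sigma_{qk}^2$, bounded above, we show that with overwhelming probability
\[
\sr(\bSig)-1\;\asymp\;\sigma_{qk}^8\Big(\frac1T+\frac1{d_{qk}}\Big).
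\]
The upper bound gives rank collapse whenever $d_{qk}\to\infty$, however slowly. The lower bound shows that our departures from the printed statement are forced.

The idea is as follows. The quantity $\sr(\bSig)-1$ is a normalised sum of \textit{fourth} powers of singular values of the output, so there is no need to locate the second singular value or the bulk. A sum of fourth powers of singular values equals the sum of squared inner products between rows. For the centred matrix of exponentiated scores, each such inner product is a sum over independent keys, and its conditional mean is a Gaussian integral. This estimate bounds the expectation of the sum, and it also bounds the influence of any one query on the sum. Transposing the matrix exchanges queries with keys and preserves the sum, so each key has equally small influence. Concentration then follows without further computation.

\subsection{Related work}

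Rank collapse along depth was established in \cite{DCL21} and related to vanishing gradients in \cite{NAB22}. The proof of collapse in width in \cite{NNT25} combines the theorem of \cite{BCC12} on random Markov matrices with interlacing and sub-Weibull concentration. It treats the exponentiated scores as independent, and Hayase, Collins and Karakida \cite{HCK26} pointed out that they are not.

Three papers treat the dependent model, at fixed $\sigma_{qk}$ and with $d_{qk}$ proportional to $T$. The bulk singular value law is found in \cite{HCK26}, through polynomial approximation and Gaussian equivalence. Jerschow \cite{Jer26} finds the limit of the second singular value by means of a local law. Closest to our result, Hayase and Karakida \cite{HK26} determine all limiting spectral moments of the centred output, together with the leading singular value of the output. An almost sure bound $\sr(\bSig)-1=O(1/T)$ in the proportional regime can be read off from their theorem, so we do not claim that exponent as new there. Their route is the simplest valid one we know of. It passes through four comparisons of matrix models, concentration of quadratic forms and a limit law for sample covariance matrices. We learn much less about the spectrum, but we need none of these steps, and we obtain overwhelming probability for any growth of $d_{qk}$.

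Several of our ingredients are borrowed. The centred matrix $\bF$ below comes from \cite{HCK26}. The identity \eqref{eq:normalise} and the conditional Gaussian integrals appear in \cite{Jer26,HK26}. Controlling kernel matrices through low-order traces is familiar from \cite{KG00,EK10}. Our concentration lemma is a standard consequence of Burkholder's inequality \cite{Bur73} (see also \cite{BBLM05}), and we include a direct proof. The coupling behind Proposition~\ref{prop:gap} is a standard device from Kahane's theory of multiplicative chaos \cite{Kah85}.

\subsection{Organisation of the paper}

Section~\ref{sec:width} fixes the model and states the collapse theorem. Section~\ref{sec:head} shows that its rate is sharp and returns to the spectral gap. All proofs are in the Appendix, beginning with that of Theorem~\ref{thm:collapse}, which does not depend on Section~\ref{sec:head}.

\section{Attention layers and rank collapse in width}\label{sec:width}

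\subsection{Singular values of random matrices}

Let $s_1(\bM)\ge s_2(\bM)\ge\cdots$ be the singular values of $\bM$, and let $\|\bM\|=s_1(\bM)$. Eigenvalues $\lambda_i(\bM)$ are ordered by decreasing modulus. The stable rank and the Schatten $4$-norm are given by
\[
\sr(\bM)\coloneqq\frac{\sum_i s_i^2(\bM)}{s_1^2(\bM)},\qquad
\|\bM\|_{(4)}^4\coloneqq\sum_i s_i^4(\bM)=\sum_{i,l}(\bM\bM^\top)_{il}^2 .
\]
Multiplying $\bM$ on either side by $\bM'$ increases each singular value by a factor of at most $\|\bM'\|$. If $\bM-\bM'$ has rank one, then $s_{i+1}(\bM)\le s_i(\bM')$ by Weyl's inequality.

A matrix is \textit{standard Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$. Theorems~\ref{thm:collapse} and~\ref{thm:sharp} use one textbook fact about random matrices \cite[Corollary 5.35]{Ver12}: if $\mathbf G$ is $n\times N$ standard Gaussian with $n\le N$, then for every $t\ge0$, with probability at least $1-2e^{-t^2/2}$,
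\begin{equation}\label{eq:gauss}
\sqrt N-\sqrt n-t\le s_n(\mathbf G)\le s_1(\mathbf G)\le\sqrt N+\sqrt n+t .
\end{equation}
For Theorem~\ref{thm:collapse} it is applied only to the values, never to the attention matrix.

\subsection{Attention at initialisation}

We use the model of \cite{NNT25}. The input $\bX_0\in\R^{T\times d}$ satisfies $\bX_0\bX_0^\top=\bI$, so that $T\le d$. The weights $\bW^Q,\bW^K\in\R^{d\times d_{qk}}$ have $\mathcal N(0,\sigma_{qk}^2)$ entries, $\bW^V\in\R^{d\times d}$ has $\mathcal N(0,1)$ entries, and all entries are independent. We abbreviate
\[
m\coloneqq d_{qk},\qquad \beta\coloneqq\sigma_{qk}^2,\qquad \eps\coloneqq\frac1T+\frac1m .
\]
By orthonormality, $\bQ\coloneqq\bX_0\bW^Q/\sigma_{qk}$, $\bK\coloneqq\bX_0\bW^K/\sigma_{qk}$ and $\bV\coloneqq\bX_0\bW^V$ are independent standard Gaussian matrices. The rows $\bq_i$ of $\bQ$ are the queries and the rows $\bk_j$ of $\bK$ are the keys. With the softmax taken along rows, the scores, attention matrix, output\footnote{The single-layer formula in \cite{NNT25} omits $\bX_0$ from $\bA\bX_0\bW^V$. This factor is present in their multi-layer model and is needed when $T<d$. When $T=d$ it does not change the law.} and covariance are
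\[
\bS\coloneqq\frac{\beta}{\sqrt m}\bQ\bK^\top,\qquad \bA\coloneqq\mathrm{softmax}(\bS),\qquad \bX\coloneqq\bA\bV,\qquad \bSig\coloneqq\bX\bX^\top .
\]
Let $\bu\coloneqq T^{-1/2}(1,\dots,1)^\top$, let $\bJ\coloneqq T\bu\bu^\top$ be the all-ones matrix, and put $\bP\coloneqq\bI-\bu\bu^\top$. Since $\bA\bu=\bu$, the centred attention matrix is
\[
\bA^\perp\coloneqq\bA-\bu\bu^\top=\bA\bP .
\]

Throughout, $B$ is an arbitrary fixed constant and $0<\beta\le B$. An event holds \textit{with overwhelming probability} if for every $a>0$ there is $N(a,B)$ such that its probability is at least $1-T^{-a}$ whenever $T,m\ge N(a,B)$. Along any sequence $m=m(T)\to\infty$ this gives the notion used in \cite{NNT25}, and by Borel--Cantelli the event then holds almost surely for all large $T$.

\subsection{Rank collapse \textit{in width}}

\begin{theorem}[Rank collapse in width]\label{thm:collapse}
There is a constant $C=C(B)$ such that, with overwhelming probability,
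\begin{equation}
0\le\sr(\bSig)-1\le C\beta^4\Big(\frac1T+\frac1{d_{qk}}\Big).
\end{equation}
In particular, if $d_{qk}\to\infty$ with $T$, then $\sr(\bSig)\to1$ almost surely.
\end{theorem}

When $d_{qk}$ is at least proportional to $T$, for instance when $d_{qk}=d$, the rate is $O(T^{-1})$. The ratio $T/d$ need not be fixed, and $\beta$ may depend on $T$. Under Xavier or He scaling of the queries and keys we have $\beta=O(1/d)$, and the theorem then does give $O(T^{-3})$.

\section{The interplay between width and head dimension}\label{sec:head}

\subsection{Revisiting the rate}

Neither term in Theorem~\ref{thm:collapse} can be reduced. The reason is that $\bA^\perp$ is correlated with the score matrix, whose spectrum is spread over $\min(T,d_{qk})$ directions.

\begin{theorem}[Sharpness of the rate]\label{thm:sharp}
There is an absolute constant $c>0$ such that, with overwhelming probability,
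\begin{equation}
\sr(\bSig)-1\ge c\beta^4\Big(\frac1T+\frac1{d_{qk}}\Big)
\qquad\text{and}\qquad
s_2^2(\bA)\ge c\beta^2\Big(\frac1T+\frac1{d_{qk}}\Big).
\end{equation}
\end{theorem}

At fixed $\sigma_{qk}$, this rules out the rate $O(T^{-3})$. It also shows that the stable rank stays away from $1$ for every sufficiently large fixed $d_{qk}$, so the growth assumption in Theorem~\ref{thm:collapse} cannot be dropped. The exponent $-3$ can be traced to the proof of \cite[Proposition~4]{NNT25}. There the leading singular value after $\ell$ layers is taken to be of order $T^{\ell}$, whereas the estimate being invoked gives $d^{\ell/2}$.

\subsection{Revisiting the gap}

Theorem~1 of \cite{NNT25} asserts that $\lambda_1(\bA)=1$ and that, almost surely, $s_1(\bA)\to1$, $\sqrt T s_2(\bA)\to2\sigma$ and $\varlimsup\sqrt T|\lambda_2(\bA)|\le2\sigma$, with $\sigma$ depending only on $\sigma_{qk}$. Our proof of collapse bypasses this statement. It too needs a condition on the head dimension, since by Theorem~\ref{thm:sharp} we have $\sqrt T s_2(\bA)\to\infty$ when $1\ll d_{qk}\ll T$. For larger $d_{qk}$ the independence argument can be repaired: after a rescaling of rows, the exponentiated scores are a \textit{conditional expectation} of a matrix with i.i.d.\ entries.

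\begin{proposition}[Spectral gap]\label{prop:gap}
Fix $\beta$ and let $d_{qk}\to\infty$ with $T$. Then $\lambda_1(\bA)=1$, and the following hold almost surely.
\begin{enumerate}
\item[(i)] $s_1(\bA)\to1$, while $s_2(\bA)\to0$ and $\lambda_2(\bA)\to0$.
\item[(ii)] If $\varliminf d_{qk}/T>0$, then $s_2(\bA)$ and $|\lambda_2(\bA)|$ are $O(T^{-1/2})$.
\item[(iii)] If $d_{qk}/T\to\infty$, then $\sqrt T s_2(\bA)\to2\sigma$ and $\varlimsup\sqrt T|\lambda_2(\bA)|\le2\sigma$, where $\sigma^2=e^{\beta^2}-1$.
\end{enumerate}
\end{proposition}

Unlike our two theorems, parts (ii) and (iii) quote the edge behaviour of i.i.d.\ matrices. When $d_{qk}/T$ has a finite positive limit, $\sqrt T s_2(\bA)$ converges in probability to a constant that depends on this limit \cite{Jer26}. We do not reprove that result.

\section{Conclusion}

Rank collapse in width follows from an estimate on the inner product of two rows, combined with the symmetry between queries and keys. Its rate is set by the smaller of the context length and the head dimension. For a single head with orthonormal inputs, lengthening the context beyond $d_{qk}$ therefore changes $\sr(\bSig)-1$ by at most a constant factor. Our results concern the first layer. Later layers receive correlated tokens and need a separate analysis.

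\appendix
\section{Appendix}

Section~\ref{sec:proofs} proves the three results in order, and Section~\ref{sec:lemmas} proves the two elementary lemmas they use.

We write $Y=O_*(\delta)$ if for every $p\ge1$ there is $C_p=C_p(B)$ such that $\|Y\|_{L^p}\le C_p\delta$ whenever $m\ge C_p$. Such bounds add by Minkowski's inequality and multiply by H\"older's. Markov's inequality with $p$ large shows that
\begin{equation}\label{eq:markov}
Y=O_*(\delta)\quad\Longrightarrow\quad |Y|\le T^{1/4}\delta\ \text{ with overwhelming probability.}
\end{equation}
All bounds are uniform in the matrix indices, so we may take union bounds over them. Lemma~\ref{lem:sqrt} says that a function of $n$ independent variables, each with influence $O_*(\delta)$, fluctuates by $O_*(\delta\sqrt n)$. Lemma~\ref{lem:exp} bounds two scalar Gaussian exponentials.

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
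Define
\[
F_{ij}\coloneqq e^{S_{ij}-\beta^2/2}-1,\qquad
R_{il}\coloneqq\frac1T\sum_jF_{ij}F_{lj},\qquad
Y\coloneqq\frac{\|\bF\|_{(4)}^4}{T^4}=\frac1{T^2}\sum_{i,l}R_{il}^2 .
\]

\textit{Step 1: two rows.} By Lemma~\ref{lem:exp}, $F_{ij}=O_*(\beta)$, and hence $R_{ii}=O_*(\beta^2)$. Let $i\ne l$ and write $h_t(\bg)\coloneqq\exp\big(t(\|\bg\|^2/m-1)\big)$. Integrating over the keys gives
\[
\E[R_{il}\mid\bQ]=h_{\beta^2}\Big(\frac{\bq_i+\bq_l}{\sqrt2}\Big)-h_{\beta^2/2}(\bq_i)-h_{\beta^2/2}(\bq_l)+1=O_*(\beta^2/\sqrt m),
\]
because each of the three exponentials is $1+O_*(\beta^2/\sqrt m)$ by Lemma~\ref{lem:exp}. Each key enters only one term of $R_{il}$, so Lemma~\ref{lem:sqrt} gives $R_{il}-\E[R_{il}\mid\bQ]=O_*(\beta^2/\sqrt T)$. Thus $R_{il}=O_*(\beta^2\sqrt\eps)$.

\textit{Step 2: the trace.} The terms of $Y$ that involve $\bq_i$ add up to
\[
Y_i\coloneqq\frac1{T^2}\Big(R_{ii}^2+2\sum_{l\ne i}R_{il}^2\Big)=O_*(\beta^4\eps/T).
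\]
Since $Y\le\sum_iY_i$, we have $\E Y=O(\beta^4\eps)$. Exchanging $\bQ$ and $\bK$ preserves their joint law and transposes $\bF$, which leaves $Y$ unchanged. So for each $j$, too, $Y$ differs by $O_*(\beta^4\eps/T)$ from a quantity that does not involve $\bk_j$. Lemma~\ref{lem:sqrt}, applied to the $2T$ queries and keys, gives $Y-\E Y=O_*(\beta^4\eps/\sqrt T)$. By \eqref{eq:markov}, $Y\le C_1\beta^4\eps$ with overwhelming probability, where $C_1=C_1(B)$.

\textit{Step 3: the softmax.} Let $\mathbf D$ be diagonal with entries $D_i\coloneqq\sum_je^{S_{ij}}$. Then $\bA=e^{\beta^2/2}\mathbf D^{-1}(\bJ+\bF)$, and since $\bJ\bP=\mathbf 0$,
\begin{equation}\label{eq:normalise}
\bA^\perp=e^{\beta^2/2}\mathbf D^{-1}\bF\bP .
\end{equation}
Given $\bq_i\neq\mathbf 0$, the signs of $S_{i1},\dots,S_{iT}$ are independent fair coins. By Hoeffding's inequality, at least $T/4$ of them are positive except with probability $e^{-T/8}$. Hence, with overwhelming probability, $\min_iD_i\ge T/4$ and
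\begin{equation}\label{eq:Aperp}
\|\bA^\perp\|^4\le\|\bA^\perp\|_{(4)}^4\le4^4e^{2B^2}Y\le C_2\beta^4\eps .
\end{equation}

\textit{Step 4: the values.} Write $\bX=\bu(\bu^\top\bV)+\bA^\perp\bV$. By \eqref{eq:gauss}, $\|\bV\|\le3\sqrt d$ and $\|\bu^\top\bV\|\ge\sqrt d/2$ with overwhelming probability. For large $T$ and $m$, \eqref{eq:Aperp} gives $\|\bA^\perp\|\le1/12$. The triangle inequality and Weyl's inequality now yield
\[
s_1(\bX)\ge\sqrt d/4,\qquad s_{i+1}(\bX)\le3\sqrt d\,s_i(\bA^\perp).
\]
Therefore
\[
0\le\sr(\bSig)-1=\sum_{i\ge2}\frac{s_i^4(\bX)}{s_1^4(\bX)}\le12^4\,\|\bA^\perp\|_{(4)}^4\le12^4C_2\,\beta^4\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $r\coloneqq\min(T,m)$, so that $\eps\le2/r$. We take $r$ large, and the inequalities between random quantities below hold with overwhelming probability.

\textit{Step 1: correlation with the scores.} Put
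\[
v_i\coloneqq\frac{\beta^2\|\bq_i\|^2}{m},\qquad \bar S_i\coloneqq\frac1T\sum_jS_{ij},\qquad
w_i\coloneqq\sum_jA^\perp_{ij}S_{ij}=\sum_jA_{ij}(S_{ij}-\bar S_i).
\]
Since $\sum_j(S_{ij}-\bar S_i)=0$,
\[
D_i(w_i-v_i)=\sum_j\big[(e^{S_{ij}}-1)S_{ij}-v_ie^{S_{ij}}\big]-\bar S_i\sum_j(e^{S_{ij}}-1).
\]
Given $\bq_i$, the scores in row $i$ are i.i.d.\ $\mathcal N(0,v_i)$, and $\E[S_{ij}e^{S_{ij}}\mid\bq_i]=v_i\E[e^{S_{ij}}\mid\bq_i]$. The bracketed terms are thus conditionally independent and centred, and each is $O_*(\beta^2)$ by Lemma~\ref{lem:exp}. By Lemma~\ref{lem:sqrt}, their sum is $O_*(\beta^2\sqrt T)$ and $\bar S_i=O_*(\beta/\sqrt T)$. So the whole right-hand side is $O_*(\beta^2\sqrt T)$. The same lemma gives $\sum_iv_i=\beta^2T+O_*(\beta^2\sqrt T)$. Using \eqref{eq:markov} and $D_i\ge T/4$, we obtain
\begin{equation}\label{eq:corr}
\mathrm{tr}(\bA^\perp\bS^\top)=\sum_iw_i\ge\beta^2(T-5T^{3/4})\ge\beta^2T/2 .
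\end{equation}

\textit{Step 2: singular values of the attention matrix.} Let the columns of $\bU\in\R^{m\times r}$ be an orthonormal basis of the row space of $\bQ$. Then $\bQ\bK^\top=\bQ\bU(\bK\bU)^\top$, and given $\bQ$ the matrix $\bK\bU$ is $T\times r$ standard Gaussian. Hence $\bS$ has rank at most $r$, and by \eqref{eq:gauss},
\[
\|\bS\|\le\frac{\beta}{\sqrt m}\cdot3\sqrt{\max(T,m)}\cdot3\sqrt T=\frac{9\beta T}{\sqrt r}.
\]
Von Neumann's trace inequality bounds the left side of \eqref{eq:corr} by $\|\bS\|\sum_{i\le r}s_i(\bA^\perp)$, so $\sum_{i\le r}s_i(\bA^\perp)\ge\beta\sqrt r/18$. We have $s_1(\bA^\perp)\le\beta$ by \eqref{eq:Aperp}, and $s_i(\bA)\ge s_i(\bA\bP)=s_i(\bA^\perp)$. Therefore
\[
\sum_{i=2}^rs_i(\bA)\ge\frac{\beta\sqrt r}{20},\qquad\text{and in particular}\qquad s_2(\bA)\ge\frac{\beta}{20\sqrt r}.
\]
Let $n\coloneqq\lfloor r/2\rfloor$. The terms with $i\le n$ carry at least a third of this sum, so H\"older's inequality gives $\sum_{i=2}^ns_i^4(\bA)\ge(\beta/60)^4/r$.

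\textit{Step 3: the values.} Let $\bU_1,\bU_2\in\R^{T\times n}$ contain the leading $n$ left and right singular vectors of $\bA$. Then
\[
\bU_1^\top\bX=\mathrm{diag}\big(s_1(\bA),\dots,s_n(\bA)\big)\,\bU_2^\top\bV .
\]
Given $\bA$, the matrix $\bU_2^\top\bV$ is $n\times d$ standard Gaussian with $n\le d/2$, so its smallest singular value is at least $\sqrt d/4$ by \eqref{eq:gauss}. Thus $s_i(\bX)\ge s_i(\bA)\sqrt d/4$ for $i\le n$. Also $s_1(\bX)\le(1+\|\bA^\perp\|)\|\bV\|\le6\sqrt d$. We conclude that
\[
\sr(\bSig)-1\ge24^{-4}\sum_{i=2}^ns_i^4(\bA)\ge\frac{\beta^4}{1440^4\,r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Since $\bA$ is stochastic, $\lambda_1(\bA)=1$. In an orthonormal basis starting with $\bu$, it is block triangular, and its second diagonal block is a compression of $\bA^\perp$. Hence $|\lambda_2(\bA)|\le\|\bA^\perp\|$. The quantities $s_2(\bA)$ and $|s_1(\bA)-1|$ are also at most $\|\bA^\perp\|$, so (i) follows from \eqref{eq:Aperp}.

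In the rest of the proof, overwhelming probability refers to the given sequence $m(T)$. We quote the following special case of \cite[Theorem 2.10]{BEK14}.
\begin{quote}
Let $\bM\in\R^{T\times T}$ have i.i.d.\ entries from a fixed centred law with variance $v$ and all moments finite. For every $\eta>0$, with overwhelming probability, the three largest singular values of $\bM/\sqrt T$ lie within $\eta$ of $2\sqrt v$.
\end{quote}
Since $\E\|\bM\|^2\le vT^2$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:iid}
\E\big(\|\bM\|-3\sqrt{vT}\big)_+=O(T^{-a})\qquad\text{for every }a>0 .
\end{equation}

Given $\bQ$, the columns of $\bS$ are i.i.d.\ $\mathcal N(\mathbf 0,\bGam)$, where $\bGam\coloneqq\beta^2\bQ\bQ^\top/m$. Choose constants $0\le\tau_-<\tau_+$ such that $\tau_-\bI\preceq\bGam\preceq\tau_+\bI$ with overwhelming probability. By \eqref{eq:gauss}, we may take $\tau_-=0$ and $\tau_+$ large in case (ii), and any $\tau_-<\beta^2<\tau_+$ in case (iii). Condition on such a $\bQ$ and realise the scores as
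\[
\bS=\bS^-+\mathbf N,\qquad \bS^+\coloneqq\bS+\mathbf N',
\]
where $\bS^-,\mathbf N,\mathbf N'$ are independent and have i.i.d.\ centred Gaussian columns with covariances $\tau_-\bI$, $\bGam-\tau_-\bI$ and $\tau_+\bI-\bGam$. Set $Z_{ij}\coloneqq e^{S_{ij}-\Gamma_{ii}/2}$ and $Z^\pm_{ij}\coloneqq e^{S^\pm_{ij}-\tau_\pm/2}$. Integrating over $\mathbf N'$ gives
\[
\bZ-\bZ^-=\E[\bZ^+-\bZ^-\mid\bS^-,\mathbf N].
\]
The matrices $\bS^-$ and $\mathbf N+\mathbf N'$ are independent, and each has i.i.d.\ entries. So $\bZ^+-\bZ^-$ has i.i.d.\ centred entries with variance $v\coloneqq e^{\tau_+}-e^{\tau_-}$, whose law has all moments and does not depend on $\bQ$. The function inside the expectation in \eqref{eq:iid} is convex in $\bM$. By Jensen's inequality, \eqref{eq:iid} therefore holds for $\bZ-\bZ^-$, and by Markov's inequality $\|\bZ-\bZ^-\|\le4\sqrt{vT}$ with overwhelming probability.

Next, $\bZ^--\bJ$ has i.i.d.\ centred entries with variance $e^{\tau_-}-1$, and it vanishes if $\tau_-=0$. Applying the quoted result to it, we find that with overwhelming probability
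\begin{equation}\label{eq:edge}
\Big|\frac{s_i(\bZ-\bJ)}{\sqrt T}-2\sqrt{e^{\tau_-}-1}\Big|\le5\sqrt v,\qquad i=1,2,3 .
\end{equation}
The failure probability is bounded uniformly in the admissible $\bQ$, so we may remove the conditioning.

Finally, $\bA$ is the row normalisation of $\bZ$. By Lemma~\ref{lem:sqrt} and \eqref{eq:markov}, all row sums of $\bZ$ lie within $T^{3/4}$ of $T$ with overwhelming probability. Weyl's inequality and the identity $\bZ\bP=(\bZ-\bJ)\bP$ then give
\[
\frac{s_3(\bZ-\bJ)}{T+T^{3/4}}\le s_2(\bA)\le\|\bA^\perp\|\le\frac{s_1(\bZ-\bJ)}{T-T^{3/4}} .
\]
With \eqref{eq:edge} and Borel--Cantelli, this proves (ii). Letting $\tau_\pm\to\beta^2$ along a sequence proves (iii).
\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

\begin{lemma}[Square-root law]\label{lem:sqrt}
Let $p\ge2$ be even and let $Y\in L^p$ be a function of independent random elements $\xi_0,\xi_1,\dots,\xi_n$, where $\xi_0$ may be constant. Suppose that for each $1\le i\le n$ there is $Y_i$ with $\|Y_i\|_{L^p}\le\delta$ such that $Y-Y_i$ is a function of $(\xi_j)_{j\ne i}$. Then
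\[
\big\|Y-\E[Y\mid\xi_0]\big\|_{L^p}\le C_p\,\delta\sqrt n ,
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Rescale so that $2\delta=n^{-1/2}$. Let $M_i\coloneqq\E[Y\mid\xi_0,\dots,\xi_i]-\E[Y\mid\xi_0]$ and $\Delta_i\coloneqq M_i-M_{i-1}$. The part $Y-Y_i$ contributes nothing to $\Delta_i$, so $\|\Delta_i\|_{L^p}\le n^{-1/2}$. In the binomial expansion of $(M_{i-1}+\Delta_i)^p$, the term linear in $\Delta_i$ has mean zero. For $2\le k\le p$, H\"older's inequality gives $\E|M_{i-1}|^{p-k}|\Delta_i|^k\le(1+\E M_{i-1}^p)/n$. Hence
\[
1+\E M_i^p\le(1+2^p/n)(1+\E M_{i-1}^p),
\]
and since $M_0=0$, we get $\E M_n^p\le e^{2^p}$.
\end{proof}

\begin{lemma}[Gaussian exponentials]\label{lem:exp}
We have $S_{ij}=O_*(\beta)$ and $e^{S_{ij}}=1+O_*(\beta)$. If $\bg\in\R^m$ is standard Gaussian and $0<t\le B^2$, then
\[
\exp\big(t(\|\bg\|^2/m-1)\big)=1+O_*(t/\sqrt m).
\]
\end{lemma}

\begin{proof}
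Both exponents are sums of $m$ independent centred terms, so by Lemma~\ref{lem:sqrt} they are $O_*(\beta)$ and $O_*(t/\sqrt m)$ respectively. Since $|e^x-1|\le|x|(1+e^x)$, it remains to check that both exponentials are $O_*(1)$. This follows from $\E e^{pS_{ij}}=\E e^{p^2\beta^2\|\bg\|^2/(2m)}$ and
\[
\E e^{s\|\bg\|^2/m}=(1-2s/m)^{-m/2}\le e^{2s}\qquad\text{for }0\le s\le m/4.\qedhere
\]
\end{proof}

\end{document}
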